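\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{\LARGE \bf Linear Codes Can Lose a Logarithmic Factor in\\
Non-Uniform Demand Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the non-uniform demand network coding problem, one source serves
sinks with different max-flows, and only the number of messages
decoded by each sink matters. If $n$ is the largest max-flow, time
sharing among linear multicast codes gives every sink a fraction
$1/(1+\ln n)$ of its max-flow. We show that linear codes cannot
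improve the order of this guarantee, even on networks where all of the
max-flows are simultaneously achievable. For every $n\ge2$, we
construct an acyclic network in which a nonlinear scalar binary code
gives every sink its full max-flow, while every linear code leaves
some sink with an $O(1/\log n)$ fraction. This holds for all finite
fields, block lengths, and numbers of messages, and for time sharing
among different fields. The worst-case advantage of nonlinear coding,
measured by the fraction guaranteed to all sinks, is therefore
$\Theta(\log n)$. The networks are very large, and the bound is in
terms of $n$ rather than the size of the network.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec-intro}

Network coding lets a source deliver common data to several sinks at
the smallest of their max-flows~\cite{acly}, and linear codes suffice
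to do so~\cite{lyc}. When the max-flows differ, this rate can be far
below what the better connected sinks could receive. Cassuto and
Bruck~\cite{cb} introduced the non-uniform demand problem for this
situation. Each sink asks for a certain number of messages, and the
code designer chooses which ones it gets.

Koo and Gill~\cite{kg} study the case in which every sink asks for its
own max-flow, and they call a solution \emph{saturating}. They assign
data streams to given paths, without intermediate decoding, and decide
in polynomial time whether a saturating and decodable assignment
exists whenever an associated coloring graph is Berge. They suggest
several ways to extend the method: choosing better paths, adding
streams, coding across time periods, and permitting intermediate
decoding. They also note that linear codes suffice in their model, and
caution that intermediate decoding might call for nonlinear ones.

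In this work, we determine how much all of these extensions together
can guarantee while the code remains linear. Let $n$ be the largest
max-flow. A time-sharing scheme gives each sink of any network a
fraction $1/(1+\ln n)$ of its max-flow. One might hope for a constant
fraction on networks which have a saturating solution. We construct
networks with a saturating solution over the binary alphabet, on which
every linear code gives some sink only an $O(1/\log n)$ fraction. In
the worst case, then, no linear method beats time sharing by more than
a constant factor, even with the promise of a saturating solution.

The construction uses a small subnetwork through which a nonlinear
code can deliver a specified part of the data to each output. A linear
code has almost no control over which part arrives. It can compensate
only by carrying redundant information, and we arrange for this cost
to be paid separately at each of $\Omega(\log n)$ scales of max-flow.

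\subsection{Related Work}

Cassuto and Bruck~\cite{cb} show that non-uniform demands need not be
achievable at the max-flow rates, and that deciding solvability is
NP-hard. Chekuri \textit{et al.}~\cite{cfs} relax the demands and bound
the fraction of the max-flows which can be achieved. The time-sharing
guarantee is standard, and follows the idea of priority encoding
transmission~\cite{pet}. Our concern is with networks whose achievable
fraction is exactly one, so that the whole loss is due to linearity.

When each sink demands specified messages, linear codes are known to
be insufficient. Dougherty \textit{et al.}~\cite{dfz} exhibit a gap of
$11/10$. Lubetzky and Stav~\cite{ls} obtain a polynomial gap against
scalar linear index codes, and Alon \textit{et al.}~\cite{ahlsw} give a
separation which also covers combinations of fields. Against vector
linear codes, Blasiak \textit{et al.}~\cite{bkl} obtain a polynomial
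gap, and Lovett~\cite{lovett} gives another unbounded separation. Chan
and Grant~\cite{cg} show that linear codes can miss capacity with a
single source node.

The large gaps among these results do not carry over directly. Here
the source may precode all of the messages, and a sink may decode any
of them. In fact, if only a bounded number of different max-flow values
occur, time sharing loses only a constant factor. We know of no
earlier unbounded separation between linear and nonlinear codes for
non-uniform demands.

Two of our tools come from earlier work. The subnetwork is an index
coding instance in the style of~\cite{ls}. It rests on set systems
whose rank depends on the characteristic~\cite{fw,alon}, and its
analysis is a form of the rank bound of Haemers~\cite{haemers} and of
its fractional version~\cite{bc}. We also reduce correlations by
conditioning on a random number of samples, as
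in~\cite{montanari,rt}.

\subsection{Outline of Paper}

Section~\ref{sec-notation} fixes notation, and
Section~\ref{sec-problem} gives the time-sharing guarantee. In
Section~\ref{sec-network}, we build the network and its nonlinear
solution. Section~\ref{sec-stage} shows that a linear code must carry
redundancy in one stage of the network. Section~\ref{sec-bound}
accumulates this redundancy to prove the main result,
Theorem~\ref{thm:main}. The Appendix contains the part of the argument
which depends on the characteristic of the field.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and Definitions}
\label{sec-notation}

A network is a finite directed acyclic graph with unit-capacity edges,
a source~$s$, and a set of sinks. We allow parallel edges, which can be
subdivided if desired. Sink~$t$ has max-flow $n_t\ge1$, and
$n=\max_t n_t$. We write $[m]=\{1,\ldots,m\}$.

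\begin{definition}
In a \emph{scalar binary code}, the source holds $n$ independent bits,
called streams. Each edge carries one bit, which is a function of the
bits available at its tail. The code is \emph{saturating} if every
sink~$t$ can recover some fixed set of $n_t$ streams.
\end{definition}

\begin{definition}
A \emph{linear code} has a finite field~$\F$, a block length~$L$, and
any number $M$ of source symbols from~$\F$. Each edge carries $L$
linear combinations of the symbols available at its tail. For a node
$v\ne s$, let $\spn{v}\subseteq\F^M$ be the span of the global coding
vectors entering~$v$. For a subspace~$V$, let $D(V)$ be the set of
standard unit vectors in~$V$. The \emph{rate} of~$v$ is
$|D(\spn{v})|/L$.
\end{definition}

A source symbol whose unit vector is outside $\spn{v}$ is independent
of everything received by~$v$, so nonlinear decoders would not raise
the rate. A sink is credited for every symbol it can decode, even if
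these symbols do not make up whole streams.

\begin{definition}
A \emph{mixed linear code} is a finite list of linear codes, called
components. Each has its own field, block length, and source symbols.
Component~$\nu$ is used for a fraction $\lambda_\nu$ of the time, where
$\sum_\nu\lambda_\nu=1$. Rates are averaged with these weights.
\end{definition}

The \emph{redundancy} of a family of subspaces is
\begin{align*}
\red(V_1,\ldots,V_r)&=\sum_i\dim V_i-\dim\sum_iV_i\\
&=\sum_i\dim\Big(V_i\cap\sum_{i'<i}V_{i'}\Big).
\end{align*}
This is the dimension of the kernel of the summation map
$\bigoplus_iV_i\to\sum_iV_i$. Hence it cannot increase when members of
the family are deleted or replaced by subspaces of themselves.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Linear Non-Uniform Demand Problem}
\label{sec-problem}

We say that a code \emph{achieves the fraction}~$\alpha$ if every
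sink~$t$ has rate at least $\alpha n_t$. By the cut-set bound, no code
of any kind achieves a fraction above one. The problem is to find how
large a fraction linear codes can achieve. The following known
guarantee is included for comparison.

\begin{theorem}
\label{thm:share}
In every network, time sharing among linear codes over one field
achieves the fraction $1/(1+\ln n)$.

\begin{proof}
Over a sufficiently large field, a linear code can multicast $k$
symbols per time period to all sinks with $n_t\ge k$~\cite{lyc}. Let
$\eta=\sum_{k=1}^n1/k\le1+\ln n$. For each $k\in[n]$, use such a code,
with its own source symbols, for a fraction $1/(k\eta)$ of the time.
Sink~$t$ obtains rate $1/\eta$ from each $k\le n_t$.
\end{proof}
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Network with a Nonlinear Saturating Solution}
\label{sec-network}

Fix an integer $m\ge64$, and let $d$ be the least integer with
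$8^d\ge m^8$. Then $16\le d<m/2$. The elements of $[8^d]$ are called
\emph{labels}. Let $\mathcal{A}$ be the family of three-element subsets
of~$[m]$, and let $q=\binom{m}{3}$. For $A\in\mathcal{A}$, define
\begin{align*}
N_0(A)&=\{B\in\mathcal{A}:|A\cap B|\in\{0,2\}\},\\
N_1(A)&=\{B\in\mathcal{A}:|A\cap B|=1\}.
\end{align*}

\begin{lemma}
\label{lem:index}
Bits $x_B$, $B\in\mathcal{A}$, can be encoded into $2(m+1)$ bits so
that, for each $A\in\mathcal{A}$ and $\kappa\in\{0,1\}$, the bit $x_A$
is determined by the encoding and the bits $x_B$ with
$B\in N_\kappa(A)$.

\begin{proof}
Treat the bits as integers. The encoding consists of the residues
modulo~$4$ of $y_0=\sum_Bx_B$ and of $y_i=\sum_{B\ni i}x_B$ for
$i\in[m]$. Since $\sum_{i\in A}y_i=\sum_B|A\cap B|x_B$, we have
\begin{align*}
\sum_{i\in A}y_i&\equiv x_A+\sum_{B\in N_1(A)}x_B\pmod 2,\\
\sum_{i\in A}y_i-y_0&=2x_A+\sum_{B\in N_0(A)}(|A\cap B|-1)x_B.
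\end{align*}
The first relation handles $\kappa=1$. The second, read modulo~$4$,
handles $\kappa=0$.
\end{proof}
\end{lemma}

A \emph{relay of order}~$h$ is a node with exactly $8^h$ incoming
edges. Every relay has a sink of its own, which is fed only by $8^h$
parallel edges from that relay. There are no other sinks.

Algorithms~\ref{alg:stage} and~\ref{alg:block} define two subnetworks
which can be attached to a relay. A \emph{stage} splits the data into
labeled parts, sends them through copies of the code of
Lemma~\ref{lem:index}, and merges them again in all possible ways. A
\emph{block} applies stages repeatedly. The order of a block is the
order of the relay to which it is attached. A stage contains only
blocks of smaller order, so the recursion terminates.

\begin{algorithm}
\caption{Attaching a stage}
\label{alg:stage}
{\footnotesize
\begin{algorithmic}[1]
\REQUIRE Relay $v$ of order $h>d$; put $k=8^{h-d}$
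\STATE For each label $c$, create a node $u_c$ with $k$ edges from $v$.
\STATE For each map $\sigma:\mathcal{A}\to[8^d]$, create an encoder
node with $k$ edges from $u_{\sigma(B)}$ for each $B\in\mathcal{A}$.
Create a node $z_\sigma$ with $2(m+1)k$ edges from this encoder.
\STATE For each $\sigma$, $A\in\mathcal{A}$, and $\kappa\in\{0,1\}$,
create a decoder node with $2(m+1)k$ edges from $z_\sigma$, and $k$
edges from $u_{\sigma(B)}$ for each $B\in N_\kappa(A)$. Create a relay
$v_{\sigma,A,\kappa}$ with $k$ edges from this decoder. Give it
\emph{depth} $d$ and label set $\{\sigma(A)\}$.
\FOR{$j=d,d-1,\ldots,1$}
\STATE \label{it:attach} Attach a block to each relay of depth $j$.
The outputs of the block inherit the label set of that relay.
\STATE For each ordered $8$-tuple of these outputs with pairwise
disjoint label sets, create a relay with $8^{h-j}$ edges from each
member. Give it depth $j-1$ and the union of the eight label sets.
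\ENDFOR
\RETURN the relays of depth $0$, called the \emph{results} of the stage
\end{algorithmic}}
\end{algorithm}

\begin{algorithm}
\caption{Attaching a block}
\label{alg:block}
{\footnotesize
\begin{algorithmic}[1]
\REQUIRE Relay $v$ of order $h$
\STATE If $h\le d$, add nothing and return $v$ as the only
\emph{output}.
\STATE Let generation $0$ consist of $v$.
\STATE For $i=1,\ldots,m$, attach a stage to each relay of generation
$i-1$. The results of these stages form generation $i$.
\RETURN the relays of generations $1,\ldots,m$ as the \emph{outputs}
\end{algorithmic}}
\end{algorithm}

A relay of depth~$j$ has order $h-j$, so the results of a stage have
the same order as~$v$. The network $G_m$ consists of a relay of
order~$m$, fed by $8^m$ edges from the source, with a block attached.

\begin{lemma}
\label{lem:sat}
In $G_m$, the sink of each relay of order~$h$ has max-flow~$8^h$.
Moreover, $G_m$ has a saturating scalar binary code.

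\begin{proof}
Call a relay full if its incoming edges carry distinct uncoded
streams. We show by induction on the order that a block attached to a
full relay can be operated so that all of its relays are full, and all
of its outputs receive the streams of that relay. This is trivial for
orders up to~$d$. For larger orders, it suffices to treat one stage.

Divide the streams at~$v$ into $8^d$ lists of $k$ streams, and send
list~$c$ to~$u_c$. The encoder for~$\sigma$ applies
Lemma~\ref{lem:index} $k$ times. In the $i$th application, $x_B$ is the
$i$th stream of list~$\sigma(B)$. Each decoder then recovers
list~$\sigma(A)$ and forwards it. By induction, the smaller blocks
preserve streams. Merged outputs have disjoint label sets, so every
merging relay is full and holds the lists named by its labels. The
results hold all of the lists.

Starting with $8^m$ streams at the source, the sink of each relay of
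order~$h$ thus receives $8^h$ streams. Its max-flow is at least $8^h$
by the cut-set bound, and is at most its in-degree~$8^h$.
\end{proof}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linear Codes on a Single Stage}
\label{sec-stage}

In the solution above, two relays with the same labels hold the same
data. We show that a linear code with little redundancy behaves in the
opposite way: two random relays with the same labels share almost
nothing.

Fix a linear code and a stage attached to a relay~$v$ of order $h>d$.
In each block attached in step~\ref{it:attach}, fix an arbitrary
\emph{designated output}. Also fix $\kappa\in\{0,1\}$. We say that
$\kappa$ \emph{matches} the field if $\kappa=0$ and the characteristic
is two, or if $\kappa=1$ and the characteristic is odd.

Write $P_c=\spn{u_c}$ and $Z_\sigma=\spn{z_\sigma}$. Their dimensions
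are at most $kL$ and $2(m+1)kL$, respectively. A \emph{port} is a pair
$(\sigma,A)$, and its label is~$\sigma(A)$. The space of the relay
$v_{\sigma,A,\kappa}$, and of each output of its block, lies in
\[
O_{\sigma,A}=Z_\sigma+\sum_{B\in N_\kappa(A)}P_{\sigma(B)}.
\]
Choose $\tau$ uniformly from $\{2qi:0\le i<2qm\}$, and let $T_*$ be the
sum of $\tau$ spaces~$P_c$ with independent uniform labels. Then
\begin{equation}
\label{eq:tstar}
\dim T_*\le4q^2m\,kL\le m^7kL\le8^hL/m.
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}
\label{lem:ports}
Suppose that $\kappa$ matches the field, and let $C$ be a fixed
subspace. Independently of~$T_*$, choose a uniform label, and then two
independent uniform ports $(\sigma,A)$ and $(\sigma',A')$ with that
label. The images of $O_{\sigma,A}$ and $O_{\sigma',A'}$ in
$\F^M/(C+T_*)$ have an intersection of expected dimension at most
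$16kL/m$.
\end{lemma}

\subsection{A Random Pair of Merge Trees}

For $0\le j\le d$, a \emph{position of depth}~$j$ is an interval
$[i8^{-j},(i+1)8^{-j})\subseteq[0,1)$, where $i$ is an integer. If
$j<d$, its children are the eight positions of depth $j+1$ inside it.

Assign the labels to the positions of depth~$d$ by a uniformly random
bijection. At each such position~$p$, independently draw two uniform
ports with the label of~$p$, one for each \emph{copy} $e\in\{0,1\}$. If
copy~$e$ draws $(\sigma,A)$, let $w_{p,e}$ be the designated output of
the block attached to $v_{\sigma,A,\kappa}$.

For a position~$p$ of smaller depth, take the relay which merges the
nodes $w_{p',e}$ of its children~$p'$, from left to right. Let
$w_{p,e}$ be the designated output of the block attached to this
relay. At depth zero, let it be the relay itself, which is a result of
the stage. Put $V_{p,e}=\spn{w_{p,e}}$. All of these spaces lie
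in~$\spn{v}$, and at depths below~$d$,
\begin{equation}
\label{eq:nest}
V_{p,e}\subseteq\sum_{p'\text{ a child of }p}V_{p',e}.
\end{equation}

The space $V_{p,e}$ is a function of the ordered list of ports drawn by
copy~$e$ inside~$p$, and the function depends only on the depth. The
distribution of the draws is unchanged if we permute the positions of
a given depth, carrying their subintervals along. It is also unchanged
if we swap the two copies throughout a position. Appeals to
\emph{symmetry} refer to these operations.

For $1\le j\le d$, with $p$ ranging over depth~$j$, define
\begin{gather*}
\rho_j=\frac{\E\,\red\big((V_{p,0})_p\big)}{8^hL},\qquad
\delta_j=\frac{\E\sum_p|D(V_{p,0})|}{8^hL},\\
\beta=\frac{|D(\spn{v})|}{8^hL},\qquad
\Lambda=\frac1m+2\sum_{j=5}^d2^{-j}\rho_j.
\end{gather*}
Replacing each $V_{p,0}$ by the span of $D(V_{p,0})$ cannot increase
the redundancy. These spans lie in the span of $D(\spn{v})$, so
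\begin{equation}
\label{eq:count}
\delta_j\le\beta+\rho_j.
\end{equation}

For jointly distributed random subspaces, write
\begin{align*}
H(U|C)&=\E[\dim(U+C)-\dim C]/(8^hL),\\
I(U;U'|C)&=H(U|C)+H(U'|C)-H(U+U'|C),
\end{align*}
and omit $C$ when it is zero. Thus $I$ is the normalized expected
dimension of the intersection of the images of $U$ and $U'$
modulo~$C$. It is nonnegative, is monotone in $U$ and in~$U'$, and
obeys the chain rule
\[
I(U;U'+U''|C)=I(U;U'|C)+I(U;U''|C+U').
\]
These facts hold for every outcome before taking expectations, so they
require no independence.

\subsection{Conditioning Spaces}

For $4\le j\le d$, let $\theta_j=1/2-4\cdot2^{-j}$, which is a multiple
of~$8^{-j}$. For $j\ge5$, the interval $[\theta_{j-1},\theta_j)$
contains $4\cdot4^j$ positions of depth~$j$. Divide the first $4^j$ of
them into $g_j=4^j/8$ groups of eight. Let $\Gamma_{j,i}$ be the sum of
the spaces $V_{p,0}$ in group~$i$. Choose $i_j\in[g_j]$ uniformly, and
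put
\[
T_j=\sum_{i<i_j}\Gamma_{j,i}.
\]
The indices~$i_j$, the space~$T_*$, and the pair of merge trees are
chosen independently. For $4\le j\le d$, let
\[
W_j=T_{j+1}+\cdots+T_d+T_*.
\]
The space $W_j$ uses no position in $[0,\theta_j)$, so symmetries
within that interval leave it fixed. We first show that it reveals
little about those positions.

\begin{lemma}
\label{lem:leak}
For $4\le j\le d$, let $Q_j$ be the sum of the spaces $V_{p,0}$ of
depth~$j$ in $[0,\theta_j)$. Then $I(Q_j;W_j)\le\Lambda$.

\begin{proof}
Let $p\subseteq[0,1/2)$ have depth $\ell\ge1$, and let $X_p$ be the sum
of the spaces $V_{p',0}$ over the other positions of depth~$\ell$ in
$[0,1/2)$. Expand $\rho_\ell$ as a sum of intersections, from left to
right. Each of the $8^\ell/2$ positions $p''$ in the right half
contributes at least $I(V_{p'',0};X_p)$, which equals $I(V_{p,0};X_p)$
by symmetry. Hence
\[
I(V_{p,0};X_p)\le2\cdot8^{-\ell}\rho_\ell.
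\]

Now fix the indices $i_\ell$, and expand $I(Q_j;W_j)$ by the chain
rule. Take the spaces $V_{p,0}$ making up $T_{j+1},\ldots,T_d$ one at a
time, in this order, and take $T_*$ last. When $V_{p,0}$ is reached,
$Q_j$ and all earlier summands lie in~$X_p$ by~\eqref{eq:nest}. Its
contribution is therefore at most $I(V_{p,0};X_p)$. The at most
$4^\ell$ summands of~$T_\ell$ contribute at most
$2\cdot2^{-\ell}\rho_\ell$ in total, and $T_*$ contributes at most
$1/m$ by~\eqref{eq:tstar}.
\end{proof}
\end{lemma}

\subsection{Overlap Between the Two Copies}

\begin{definition}
The \emph{weight} of a set of pairs $(p,e)$ is the sum, over its pairs,
of the length of~$p$. For $4\le j\le d$, a \emph{$j$-sample} is a fixed
set $\mathcal{C}$ of such pairs with weight at most~$\theta_j$, whose
positions have depth at most~$j$ and lie in $[0,\theta_j)$. Write
$V(\mathcal{C})$ for the sum of its spaces. A position of depth~$j$ in
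$[0,\theta_j)$ is \emph{free} if it is disjoint from all positions
of~$\mathcal{C}$.
\end{definition}

Taking the maximum over all $j$-samples~$\mathcal{C}$ and free
positions~$p$, define
\[
\omega_j=8^j\max I\big(V_{p,0};V_{p,1}\,|\,V(\mathcal{C})+W_j\big).
\]
Suppose that $p\ne p'$ are both free, and let $C=V(\mathcal{C})$. By
symmetry, $H(V_{p,1}|C+W_j)=H(V_{p',0}|C+W_j)$. The definition
of~$\omega_j$ and the subadditivity of~$H$ then give the
\emph{exchange inequality}
\begin{multline}
\label{eq:exchange}
H(C+V_{p,0}+V_{p,1}|W_j)\\
\ge H(C+V_{p,0}+V_{p',0}|W_j)-8^{-j}\omega_j.
\end{multline}
It allows us to replace a second copy by a space at a new position.

\begin{lemma}
\label{lem:free}
If a $j$-sample $\mathcal{C}$ has weight at most $\theta_j-2^{-j}$ and
$p$ is free, then
\[
I(V_{p,0};V(\mathcal{C})|W_j)\le4^{-j}(\rho_j+\Lambda+\omega_j).
\]

\begin{proof}
Replace every pair of~$\mathcal{C}$ by its descendants of depth~$j$ in
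the same copy. This can only enlarge $V(\mathcal{C})$, does not increase
the weight, and keeps $p$ free. At least $4^j$ positions are free. Add
copy~$0$ at $4^j$ of them to obtain a $j$-sample~$\mathcal{S}$, and put
\[
R(\mathcal{S})=\sum_{(p',e)\in\mathcal{S}}H(V_{p',e}|W_j)
-H(V(\mathcal{S})|W_j).
\]
Expand this by the chain rule, with the added pairs last. By symmetry,
\[
R(\mathcal{S})\ge4^jI(V_{p,0};V(\mathcal{C})|W_j).
\]

If the sample contains both copies at some position, it also has a free
position, since it has at most $\theta_j8^j$ pairs. Replace that
copy~$1$ by copy~$0$ at the free position. The first sum in~$R$ is
unchanged, so by~\eqref{eq:exchange} the value of~$R$ falls by at most
$8^{-j}\omega_j$. After at most $8^j$ replacements, we reach a sample
$\mathcal{S}'$ with distinct positions and
$R(\mathcal{S})\le R(\mathcal{S}')+\omega_j$.

By symmetry, we may assume that $\mathcal{S}'$ uses only copy~$0$. Then
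\begin{align*}
R(\mathcal{S}')\le{}&\sum_{(p',0)\in\mathcal{S}'}H(V_{p',0})
-H(V(\mathcal{S}'))\\
&+I(V(\mathcal{S}');W_j)\ \le\ \rho_j+\Lambda,
\end{align*}
by the monotonicity of redundancy and Lemma~\ref{lem:leak}.
\end{proof}
\end{lemma}

We can now carry Lemma~\ref{lem:ports} from depth~$d$ to depth~$4$. The
errors have geometrically decreasing weights, so the total does not
grow with~$d$.

\begin{lemma}
\label{lem:omega}
If $\kappa$ matches the field, then $\omega_4\le65\Lambda$.

\begin{proof}
First let $p$ be free for a $d$-sample~$\mathcal{C}$. Condition on the
draws at all positions of depth~$d$ in $[0,1/2)$ other than~$p$. This
fixes $V(\mathcal{C})$, and leaves the label of~$p$ uniform on at least
half of the labels. The expectation of a nonnegative quantity is thus
at most twice what it would be for a uniform label. Since $W_d=T_*$ and
$k=8^{h-d}$, Lemma~\ref{lem:ports} gives $\omega_d\le32/m$.

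Next we show that, for $5\le j\le d$,
\begin{equation}
\label{eq:rec}
\omega_{j-1}\le\omega_j+8\cdot2^{-j}(\rho_j+\Lambda+\omega_j).
\end{equation}
Let $p$ be free for a $(j-1)$-sample~$\mathcal{C}$. Let $S_e$ be the
sum of the spaces $V_{p',e}$ over the children $p'$ of~$p$, and put
\[
C_i=V(\mathcal{C})+\sum_{i'<i}\Gamma_{j,i'}.
\]
By~\eqref{eq:nest} and the definition of~$T_j$,
\begin{multline}
\label{eq:avg}
I(V_{p,0};V_{p,1}|V(\mathcal{C})+W_{j-1})\\
\le\frac1{g_j}\sum_{i=1}^{g_j}I(S_0;S_1|C_i+W_j).
\end{multline}

The pairs in~$\mathcal{C}$, in all $g_j$ groups, and in $S_0$ and~$S_1$
have total weight at most
\[
\theta_{j-1}+2^{-j}+16\cdot8^{-j}\le\theta_j-2^{-j}.
\]
Every subset of them is therefore a $j$-sample which meets the weight
condition of Lemma~\ref{lem:free}. Apply~\eqref{eq:exchange} eight
times, to replace the summands of~$S_1$ by those of~$\Gamma_{j,i}$.
Since $H(S_1|C_i+W_j)=H(\Gamma_{j,i}|C_i+W_j)$ by symmetry, we obtain
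\begin{multline*}
I(S_0;S_1|C_i+W_j)\\
\le I(S_0;\Gamma_{j,i}|C_i+W_j)+8^{1-j}\omega_j.
\end{multline*}
The chain rule gives
\begin{align*}
\sum_{i=1}^{g_j}I(S_0;\Gamma_{j,i}|C_i+W_j)
&\le I(S_0;C_{g_j+1}|W_j)\\
&\le8\cdot4^{-j}(\rho_j+\Lambda+\omega_j).
\end{align*}
For the last step, expand over the eight summands of~$S_0$. Apply
Lemma~\ref{lem:free} to each, with the earlier summands added to the
sample. Substituting into~\eqref{eq:avg} and multiplying by $8^{j-1}$
proves~\eqref{eq:rec}.

Finally, let $\omega=\max_j\omega_j$. Since
$\sum_{j\ge5}8\cdot2^{-j}=1/2$, summing~\eqref{eq:rec} yields
\[
\omega\le\frac{32}m+8\sum_{j=5}^d2^{-j}\rho_j+\frac{\Lambda+\omega}2
\le32\Lambda+\frac{\Lambda+\omega}2.
\]
Hence $\omega\le65\Lambda$.
\end{proof}
\end{lemma}

Both copies decode symbols from the same set $D(\spn{v})$. If each
decodes a sizable share of this set, they must overlap. This gives the
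inequality for a stage that we need.

\begin{lemma}
\label{lem:stage}
If $\kappa$ matches the field, then $2\delta_4-\beta\le2^{25}\Lambda$.

\begin{proof}
Let $p$ be the leftmost position of depth~$4$, which is free for the
empty sample. By Lemmas~\ref{lem:leak} and~\ref{lem:omega},
\begin{align*}
I(V_{p,0};V_{p,1})&\le I(V_{p,0};W_4)+I(V_{p,0};V_{p,1}|W_4)\\
&\le\Lambda+8^{-4}\cdot65\Lambda\le2\Lambda.
\end{align*}
For $x\in D(\spn{v})$, let $f(x)$ be the probability that
$x\in V_{p,0}$, given the assignment of labels. Given that assignment,
the two copies are independent and identically distributed. Therefore
\begin{align*}
8^hL\cdot I(V_{p,0};V_{p,1})&\ge\E\sum_xf(x)^2\\
&\ge\E\sum_x\big(2\cdot8^{-4}f(x)-8^{-8}\big).
\end{align*}
By symmetry, $\E\sum_xf(x)=8^{-4}\delta_4\cdot8^hL$. It follows that
$8^{-8}(2\delta_4-\beta)\le2\Lambda$.
\end{proof}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
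\section{The Logarithmic Loss of Linear Codes}
\label{sec-bound}

We now add up the redundancy over all orders. Fix a mixed linear code
on~$G_m$. For a relay~$w$, let $r(w)$ be its rate, and let $a(w)$ be the
weighted average of $\dim\spn{w}/L$ over the components. Define the
potential
\[
\Phi(w)=2a(w)-r(w).
\]
At order~$h$ we have $0\le r(w)\le a(w)\le8^h$, and hence
$0\le\Phi(w)\le2\cdot8^h$. Put $\varepsilon=4/m$.

\begin{lemma}
\label{lem:potential}
Suppose that the code achieves the fraction $2^{27}\varepsilon$. Then
every block of order~$h$ in~$G_m$ has an output~$w$ with
\begin{equation}
\label{eq:pot}
\Phi(w)\le\big(2-\varepsilon(h-d)\big)8^h.
\end{equation}

\begin{proof}
We use induction on~$h$. For $h\le d$, the bound is immediate. Let
$h>d$. One of the relays~$v$ in generations $0,\ldots,m-1$ has the
property that every result~$w$ of its stage satisfies
\begin{equation}
\label{eq:stable}
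r(w)\ge r(v)-\varepsilon8^h.
\end{equation}
Otherwise we could follow $m$ successive results and lose rate more
than $m\varepsilon8^h>8^h$, which is impossible.

Consider the stage attached to this~$v$. In each of the blocks attached
in step~\ref{it:attach}, designate an output supplied by the induction
hypothesis. Suppose, for a contradiction, that every result of the
stage violates~\eqref{eq:pot}.

Divide the components of the code into those of characteristic two and
those of odd characteristic. Let $J$ be a class which contributes at
least half of~$r(v)$, and let $\kappa$ match the fields in~$J$. Draw the
merge trees with this~$\kappa$. Each component~$\nu$ has its own values
$\rho_j^\nu$, $\delta_j^\nu$, $\beta^\nu$, and~$\Lambda^\nu$. In the
rest of the proof, symbols without superscripts denote their weighted
averages over all components. The demand at the sink of~$v$ gives
$\beta=r(v)/8^h\ge2^{27}\varepsilon$.

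Let $w$ be the result reached by copy~$0$, and let $1\le j\le d$. The
$8^j$ nodes $w_{p,0}$ of depth~$j$ satisfy~\eqref{eq:pot} at order
$h-j$, while $w$ violates it at order~$h$. Thus, for every outcome,
\[
\sum_p\Phi(w_{p,0})-\Phi(w)\le\varepsilon j8^h.
\]
In each component, $\spn{w}\subseteq\sum_pV_{p,0}$. Hence the
expectation of $\sum_pa(w_{p,0})-a(w)$ is at least $\rho_j8^h$. Taking
expectations and using~\eqref{eq:stable}, we find
\begin{equation}
\label{eq:budget}
2\rho_j+\beta-\delta_j\le\varepsilon(j+1).
\end{equation}
Together with~\eqref{eq:count}, this gives $\rho_j\le\varepsilon(j+1)$.
Since $\sum_{j\ge5}(j+1)2^{-j}=7/16$, we obtain
$\Lambda\le9\varepsilon/8$.

Next, apply~\eqref{eq:count} to the components outside~$J$, and then
use~\eqref{eq:budget} with $j=4$. This shows that
\[
\sum_{\nu\in J}\lambda_\nu(\beta^\nu-\delta_4^\nu)
\le\beta-\delta_4+\rho_4\le5\varepsilon.
\]
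By the choice of~$J$,
\[
\sum_{\nu\in J}\lambda_\nu(2\delta_4^\nu-\beta^\nu)
\ge\frac\beta2-10\varepsilon\ge(2^{26}-10)\varepsilon.
\]
However, Lemma~\ref{lem:stage} applies to every component in~$J$, and
bounds the same sum by $2^{25}\Lambda\le\frac98\cdot2^{25}\varepsilon$.
This is a contradiction. Some result of the stage therefore
satisfies~\eqref{eq:pot}, and it is an output of the block.
\end{proof}
\end{lemma}

\begin{theorem}
\label{thm:main}
For every $n\ge2$, there is a network with largest max-flow~$n$ which
has a saturating scalar binary code, and on which no mixed linear code
achieves the fraction $2^{31}/\log_2n$.

\begin{proof}
Let $m=\lfloor\log_8n\rfloor$. If $m<64$, the stated fraction exceeds
one, and a single sink with $n$ edges from the source suffices.
Otherwise, take $G_m$ and add such a sink. By Lemma~\ref{lem:sat}, this
network has largest max-flow~$n$ and a saturating scalar binary code.

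Since $m\ge(\log_2n)/4$, a mixed linear code achieving the stated
fraction would achieve $2^{29}/m=2^{27}\varepsilon$ on~$G_m$.
Lemma~\ref{lem:potential} would then give an output~$w$ of the
outermost block with
\[
\Phi(w)\le\Big(2-\frac{4(m-d)}m\Big)8^m<0,
\]
because $d<m/2$. But the potential is nonnegative.
\end{proof}
\end{theorem}

Theorems~\ref{thm:share} and~\ref{thm:main} determine the order of the
gap. Over all networks with largest max-flow~$n$, the worst-case ratio
between the best fraction for arbitrary codes and the best fraction for
linear codes is $\Theta(\log n)$.

The stream assignments of~\cite{kg} can be realized by linear codes.
Theorem~\ref{thm:main} therefore applies to them for every choice of
paths, every number of streams, and every extension over time. It
continues to apply when nodes may remove contamination by arbitrary
linear operations.

\begin{example}[Dependence on the characteristic]
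Carry out the construction using only the decoders with $\kappa=1$. The
sums in Lemma~\ref{lem:index} are then needed only modulo~$2$, so the
network has a saturating scalar linear code over~$\F_2$. For codes of
odd characteristic, the proof of Lemma~\ref{lem:potential} uses only
$\kappa=1$, and so remains valid. Such codes achieve only an
$O(1/\log n)$ fraction on this network.
\end{example}

\subsection{Shortcomings}

We have not tried to optimize the constant in Theorem~\ref{thm:main},
and the bound is informative only for extremely large~$n$. The network
contains every admissible merge, so its size is far larger than~$n$.
We make no claim of tightness in terms of the number of nodes or sinks.
Also, the proof covers fields and time sharing among fields, but it
does not cover codes which are linear over general rings.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
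\section{Conclusion}
\label{sec-conclusion}

We have shown that intermediate decoding can make nonlinear codes
necessary for non-uniform demands, by the largest possible order of
magnitude. A network may have a saturating solution with one bit per
edge, while linear codes achieve no more than a constant times the
time-sharing guarantee. A linear method which promises more must
restrict the network by some condition beyond solvability.

Several questions remain. We do not know whether the same gap occurs
in networks of size polynomial in~$n$, or whether the worst-case ratio
is asymptotic to $\ln n$. Our nonlinear solution uses only bits and
sums modulo~$4$, so it would also be useful to know how much of the gap
can be closed by codes over rings or abelian groups.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

We prove Lemma~\ref{lem:ports}. The first step is a rank bound for the
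index coding instance, in a form which allows dependent messages.

\begin{lemma}
\label{lem:rank}
Suppose that $\kappa$ matches~$\F$. Let $Z$ and $X_A$,
$A\in\mathcal{A}$, be subspaces of a finite-dimensional space
over~$\F$, and put
\[
Y_A=X_A\cap\Big(Z+\sum_{B\in N_\kappa(A)}X_B\Big).
\]
Then
\[
\sum_A\dim Y_A\le(m+1)\big(\dim Z+\red((X_A)_A)\big).
\]

\begin{proof}
Let $\mathbf{1}_A\in\F^m$ be the indicator vector of~$A$. In
characteristic two, put $\xi_A=\zeta_A=(\mathbf{1}_A,0)$. In odd
characteristic, put $\xi_A=(\mathbf{1}_A,1)$ and
$\zeta_A=(\mathbf{1}_A,-1)$. In both cases $\xi_A\cdot\zeta_A\ne0$,
while $\xi_A\cdot\zeta_B=0$ for $B\in N_\kappa(A)$.

Let $\tilde Z\subseteq\bigoplus_BX_B$ be the inverse image of~$Z$ under
the summation map. Its dimension is at most $\dim Z+\red((X_A)_A)$.
Define a linear map
\[
\psi:\F^{m+1}\otimes\tilde Z\to\bigoplus_BX_B
\]
by $\psi(\xi\otimes z)=((\xi\cdot\zeta_B)z_B)_B$.

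For $y\in Y_A$, some $z\in\tilde Z$ has $z_A=y$ and vanishes outside
$\{A\}\cup N_\kappa(A)$. Then $\psi(\xi_A\otimes z)$ equals
$(\xi_A\cdot\zeta_A)y$ in coordinate~$A$, and is zero elsewhere. The
image of~$\psi$ thus contains $\bigoplus_AY_A$. Comparing dimensions
proves the lemma.
\end{proof}
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{lem:ports}:}
Let $c$ be the common label. Given $A$ and~$A'$, the values $\sigma(B)$
for all~$B$, together with $\sigma'(B)$ for $B\ne A'$, are $2q-1$
independent uniform labels. Let $R$ be the redundancy of the
corresponding spaces~$P$ modulo $C+T_*$.

Let $\Delta_i$ be the expected dimension of a uniformly chosen
space~$P$, modulo the sum of~$C$ and $i$ further independent uniformly
chosen spaces~$P$. This sequence is nonincreasing and lies in $[0,kL]$.
We have
\[
\E[R\,|\,\tau]=\sum_{i=0}^{2q-2}(\Delta_\tau-\Delta_{\tau+i})
\le2q(\Delta_\tau-\Delta_{\tau+2q}).
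\]
The average over the $2qm$ values of~$\tau$ telescopes, so
$\E R\le kL/m$.

From here on, replace every space by its image modulo $C+T_*$. Write
$O=O_{\sigma,A}$ and $O'=O_{\sigma',A'}$, and let
$U=\sum_BP_{\sigma(B)}$ and $U'=\sum_BP_{\sigma'(B)}$. The encoder
for~$\sigma$ is fed only by the nodes $u_{\sigma(B)}$, so
$O\subseteq U$. Likewise, $O'\subseteq U'$.

If $K$ is the sum of the dimensions of the $2q-1$ spaces, then
$\dim U+\dim U'\le K+\dim P_c$ and $\dim(U+U')=K-R$. Hence $P_c$ has
codimension at most~$R$ in $U\cap U'$. Since
$O\cap O'\subseteq O\cap U\cap U'$, it follows that
\[
\dim(O\cap O')\le\dim(O\cap P_c)+R.
\]

The map $\sigma$ and the set $A$ are uniform and independent of each
other and of~$T_*$. Apply Lemma~\ref{lem:rank} with
$X_B=P_{\sigma(B)}$ and $Z=Z_\sigma$, and average over~$A$. The expected
redundancy of these $q$ spaces is at most $\E R\le kL$. Therefore
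\[
\E\dim(O\cap O')\le\Big(\frac{(m+1)(2m+3)}{q}+\frac1m\Big)kL,
\]
which is at most $16kL/m$ for $m\ge64$. \hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
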